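# The conjugate gradient term accelerates the relaxed hyperplane projection method on unconstrained gradient systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Derivative-free conjugate gradient projection methods for monotone equations combine the residual with the previous trial step. We prove that the second term can lower the order of complexity. For the direction of Koorapetse and Kaelo we give a conjugate gradient parameter, step lengths and relaxation factors, using a Lipschitz constant and a bound $\kappa$ on the condition number. The method converges for every solvable Lipschitz monotone equation. On unconstrained gradient systems it halves the residual in $O(\kappa^{0.94})$ evaluations. Without the conjugate gradient term, every choice of steps that obeys the same line search inequality and relaxation bound needs $\kappa/(\log\kappa)^{O(1)}$ iterations on one explicit separable problem. So does the extragradient method with arbitrary positive steps. With one linear equality constraint, no conjugate gradient parameter improves the worst-case order $\kappa$.

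**Keywords**

Nonlinear monotone equations, Derivative-free, Hyperplane projection, Acceleration, Lower bounds.

**AMS Subject Classification**

65H10, 65K05, 90C06, 90C25, 90C60.

**Contents**

1. Introduction
2. Motivation and the algorithm
3. Global convergence
4. R-linear convergence rate
5. Lower bounds on two test problems
6. Conclusion

## 1. Introduction

We study the system

$$F(x)=0,\qquad x\in\Omega, \tag{1.1}$$

where $\Omega\subseteq\mathbb R^n$ is closed and convex, and $F:\mathbb R^n\to\mathbb R^n$ is monotone and $L$-Lipschitz. Let $\Omega^*$ be its solution set. We say that the condition number is at most $\kappa$ if

$$L\,\mathrm{dist}(x,\Omega^*)\le\kappa\|F(x)\|,\qquad\forall x\in\Omega. \tag{1.2}$$

For a $\mu$-strongly monotone map one can take $\kappa=L/\mu$.

The hyperplane projection method goes back to Solodov and Svaiter [12]. It chooses a direction $d_k$, a trial step $s_k=\alpha_kd_k$ and a trial point $z_k=x_k+s_k$ with $F(z_k)^T(x_k-z_k)>0$. With a relaxation factor $\gamma_k\in(0,2)$, the update is

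$$x_{k+1}=P_\Omega[x_k-\xi_kF(z_k)],\qquad \xi_k=\gamma_k\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}. \tag{1.3}$$

Such a step never increases the distance to any solution.

Many methods take $d_k$ from conjugate gradient or memoryless BFGS formulas; see [4, 7, 9, 11, 15]. Writing $F_k=F(x_k)$, Koorapetse and Kaelo [7] use $d_0=-F_0$ and

$$d_k=-\Big(1+\beta_k\frac{F_k^Ts_{k-1}}{\|F_k\|^2}\Big)F_k+\beta_ks_{k-1}. \tag{1.4}$$

This gives $F_k^Td_k=-\|F_k\|^2$ for every $\beta_k$. Anderson extrapolation [5] and subspace directions [6] have also been added to the framework.

The term in $\beta_k$ is meant to make the method faster. To our knowledge, the evidence that it does so is numerical, and no analysis has given a better order of complexity than the $O(\kappa\ln(1/\varepsilon))$ available for strongly monotone maps with $\beta_k=0$. Gradient systems are the natural place to look for a gain, since Nesterov's method [10] has order $\sqrt\kappa$ there. That method can be run inside a projection-proximal scheme [14], but the resulting directions are not of the form (1.4).

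We prove three results.

1. One choice of $\beta_k,\alpha_k,\gamma_k$ in (1.3)–(1.4) has order $\kappa^{0.94}$ on all unconstrained gradient systems satisfying (1.2), given $L$ and $\kappa$ (Theorem 4.6). It converges without the gradient assumption too (Theorem 3.3). Every iteration satisfies
$$-F(z_k)^Td_k\ge\tfrac12\|F_k\|^2,\qquad 0<\gamma_k\le\tfrac{15}{8}. \tag{1.5}$$
For $d_k=-F_k$, the first inequality is a line search condition of the type used in [13].
2. With $\beta_k=0$, no choice of $\alpha_k,\gamma_k$ satisfying (1.5) has order below $\kappa/(\log\kappa)^{O(1)}$ on that class (Theorem 5.1). This holds even if the steps are chosen with full knowledge of $F$.
3. On a symmetric linear system in two variables with one equality constraint, every choice of $\beta_k,\alpha_k,\gamma_k$ has order at least $\kappa$ (Theorem 5.3).

The first result builds on the silver stepsizes of Altschuler and Parrilo [1] and on the composition rules for gradient descent in [3, 16]. The second shows that, under (1.5), such schedules cannot accelerate a projection method with $d_k=-F_k$.

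Section 2 states the algorithm. Sections 3 and 4 establish its convergence and its rate. Section 5 contains the lower bounds, and Section 6 lists what remains open.

## 2. Motivation and the algorithm

After dividing $F$ by $L$, we assume $L=1$.

Our parameter is

$$\beta_k=-\frac{\|F_k\|^2}{F_k^Ts_{k-1}}. \tag{2.1}$$

It resembles the conjugate descent parameter that enters the hybrid formula of [7]. It cancels the coefficient of $F_k$ in (1.4), so the step length $\alpha_k=1/\beta_k$ gives $s_k=s_{k-1}$. While the trial step is frozen in this way and $\Omega=\mathbb R^n$, the trial points satisfy

$$z_{k+1}=z_k-\xi_kF(z_k).$$

Thus they perform gradient descent, with stepsizes that we can prescribe through $\gamma_k$.

Put $\rho=1+\sqrt2$ and $\omega=\log_\rho2=0.7864\ldots$. We use the following variant of the silver schedule:

$$\pi_0=(1),\qquad \pi_{i+1}=(\pi_i,\ \rho^{\,i-1},\ \pi_i).$$

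The list $\pi_i$ has $2^{i+1}-1$ entries, and their sum is $\rho^i$.

A prescribed stepsize is admissible only if it corresponds to $\gamma_k\in(0,2)$. We therefore keep the trial step frozen only while the residual stays close to its initial value, and then switch to short steps with $\beta_k=0$. The main task is to show that these interruptions are cheap enough.

**Algorithm 2.1.** *Frozen-step conjugate gradient projection method*

1. Choose $x_0\in\Omega$ and an integer $j\ge2$. Put $\Lambda=\rho^j$, $\delta=1/(\Lambda\ln^2\Lambda)$ and $k=0$. Let $h_0,h_1,\dots$ be the periodic repetition of $\pi_j$.
2. If $F_k=0$, stop. Otherwise put $g=F_k$, $s=-\frac\Lambda2g$ and $i=0$.
3. *(Frozen steps.)* While
$$\max\{\|F_k-g\|,\ \|F(x_k+s)-g\|\}\le\tfrac14\|g\|, \tag{2.2}$$
set $z_k=x_k+s$ and $x_{k+1}=P_\Omega[x_k-h_iF(z_k)]$, and increase $i$ and $k$ by one.
4. *(Short steps.)* While $\|F_k\|^2>(1-\delta^2)\|g\|^2$, set $z_k=x_k-\frac12F_k$ and $x_{k+1}=P_\Omega[x_k-\frac34F(z_k)]$, and increase $k$ by one.
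5. Return to Step 2.

We call one pass through Steps 2–4 a *cycle*, and one complete run of $\pi_j$ a *block*. Since $g$ is a multiple of $s$, only two vectors need to be carried between iterations. Each iteration uses two evaluations of $F$. Each cycle contains at least one iteration and uses at most one further evaluation.

## 3. Global convergence

**Assumption 3.1.** *The map $F$ is monotone and $1$-Lipschitz on $\mathbb R^n$, and $\Omega^*\ne\emptyset$.*

**Lemma 3.2.** *Under Assumption 3.1, every iteration of Algorithm 2.1 has the form (1.3)–(1.4), with $\beta_k$ equal to zero or to (2.1). It satisfies (1.5) and $\|d_k\|\le1.04\|F_k\|$. For every $x^*\in\Omega^*$,*

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\tfrac1{50}\|F_k\|^2. \tag{3.1}$$

*Proof.* Write $v=F(z_k)$. Monotonicity gives $v^T(z_k-x^*)\ge0$. Hence a step of the form (1.3) decreases $\|x_k-x^*\|^2$ by at least

$$(2-\gamma_k)\,\xi_k\,v^T(x_k-z_k). \tag{3.2}$$

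For a short step take $\beta_k=0$ and $\alpha_k=\frac12$. Then $r=F_k-v$ satisfies $\|r\|\le\frac12\|F_k\|$, and $t=r^TF_k/\|F_k\|^2$ lies in $[0,\frac12]$. Therefore $-v^Td_k=(1-t)\|F_k\|^2\ge\frac12\|F_k\|^2$ and

$$0<\gamma_k=\frac32\,\frac{\|v\|^2}{v^TF_k}\le\frac32\,\frac{5/4-2t}{1-t}\le\frac{15}8 .$$

So (3.2) is at least $\frac18\cdot\frac34\cdot\frac14\|F_k\|^2$.

For the first frozen step of a cycle take $\beta_k=0$, and for the later ones take (2.1). In both cases

$$d_k=-\frac{\|F_k\|^2}{F_k^Tg}\,g .$$

By (2.2), both $F_k^Tg$ and $v^Tg$ lie between $\frac34\|g\|^2$ and $\frac54\|g\|^2$. Thus $s$ is a positive multiple of $d_k$, and $-v^Td_k\ge\frac35\|F_k\|^2$. The sine of the angle between $F_k$ and $g$ is at most $\frac14$, so $\|d_k\|\le\frac4{\sqrt{15}}\|F_k\|$. Since $\rho^{-1}\le h_i\le\Lambda/\rho^2$,

$$0<\gamma_k=\frac{2h_i\|v\|^2}{\Lambda\,v^Tg}\le\frac2{\rho^2}\cdot\frac{25}{12}<1 .$$

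Hence (3.2) is at least $\frac{3\Lambda}{8\rho}\|g\|^2\ge\frac12\|F_k\|^2$. □

**Theorem 3.3.** *Under Assumption 3.1, every cycle is finite. Algorithm 2.1 either stops at a solution or converges to one, and*

$$\sum_k\|F_k\|^2\le50\,\mathrm{dist}(x_0,\Omega^*)^2 .$$

*Proof.* Summing (3.1) gives the inequality. Within a cycle, $\|F_k\|$ is bounded below by a positive multiple of $\|g\|$, so the cycle is finite. If the algorithm does not stop, then $\{x_k\}$ is bounded and $F_k\to0$, so there is a cluster point $x^*\in\Omega^*$. By (3.1), $\|x_k-x^*\|$ is nonincreasing, and hence tends to zero. □

## 4. R-linear convergence rate

**Assumption 4.1.** *Assumption 3.1 holds, $\Omega=\mathbb R^n$, and $F=\nabla f$ for some function $f$.*

This assumption is in force throughout the section, and $C$ denotes absolute constants. The algorithm never evaluates $f$. The function $f$ is convex, and by [10, Theorem 2.1.5], for all $x,y$,

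$$f(y)\ge f(x)+F(x)^T(y-x)+\tfrac12\|F(y)-F(x)\|^2. \tag{4.1}$$

Adding two copies gives

$$(F(y)-F(x))^T(y-x)\ge\|F(y)-F(x)\|^2. \tag{4.2}$$

For $A>0$, write $y\to_Ay'$ if

$$2A\big(f(y')-f(p)\big)+\|y'-p\|^2+A^2\|F(y')\|^2\le\|y-p\|^2,\qquad\forall p\in\mathbb R^n. \tag{4.3}$$

This is modelled on the classical estimates for gradient flows [2]. The next lemma adapts the composition arguments of [3, 16]. We need it for comparison points $p$ that are not minimizers, so we include the proof.

**Lemma 4.2.**

**(i)** *If $y\to_Ay'$, then for every $p$,*
$$\|y'-p+AF(p)\|^2+A^2\|F(y')\|^2\le\|y-p\|^2+A^2\|F(p)\|^2. \tag{4.4}$$
*Moreover, $\|F(y')\|\le\|F(y)\|$ and $f(y)-f(y')\ge A\|F(y')\|^2$.*

**(ii)** *If $y\to_Ay'\to_By''$, then $y\to_{A+B}y''$.*

**(iii)** *If gradient descent with the stepsizes $\pi_i$ takes $y$ to $y'$, then $y\to_{\rho^i}y'$.*

*Proof.* (i) Inserting $f(y')-f(p)\ge F(p)^T(y'-p)$ in (4.3) gives (4.4). Its case $p=y$ compares the two residuals. The last claim is the sum of (4.3) for $p=y$ and $p=y'$.

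(ii) Add the two inequalities (4.3), and use $f(y')\ge f(y'')+B\|F(y'')\|^2$ and $\|F(y')\|\ge\|F(y'')\|$.

(iii) By convexity, for any $h\ge0$,

$$2h\big(f(y)-f(p)\big)+\|y-hF(y)-p\|^2-h^2\|F(y)\|^2\le\|y-p\|^2. \tag{4.5}$$

For $y'=y-F(y)$, inequality (4.1) gives $2(f(y)-f(y'))\ge\|F(y)\|^2+\|F(y')\|^2$. Together with (4.5), this proves the case $i=0$.

For the induction step, let $y_0\to_Ay_1$, $y_2=y_1-hF(y_1)$ and $y_2\to_Ay_3$, where $h=A/\rho$. Write $f_l=f(y_l)$ and $g_l=F(y_l)$. Adding the inequalities for these three moves gives

$$2(A+h)(f_1-f(p))+2A(f_3-f(p))+(A^2-h^2)\|g_1\|^2+A^2\|g_3\|^2+\|y_3-p\|^2\le\|y_0-p\|^2. \tag{4.6}$$

Next add (4.3) for $y_2\to_Ay_3$ at $p=y_1$ and at $p=y_3$, and use $g_1^T(y_1-y_3)\ge f_1-f_3$. This yields

$$(A-h)(f_1-f_3)\ge A^2\|g_3\|^2-h^2\|g_1\|^2 .$$

Use this to eliminate $f_1$ from (4.6). The identities

$$A+h=\rho(A-h),\quad A^2-h^2=2\rho h^2,\quad 2A+h=\rho A,\quad 1+2\rho=\rho^2$$

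then give $y_0\to_{\rho A}y_3$. □

The short steps satisfy (4.3) up to an error that does not grow with their number.

**Lemma 4.3.** *Suppose $m\ge0$ short steps take $y_0$ to $y_m$, and let $A=3m/4$. Then for every $p$,*

$$2A\big(f(y_m)-f(p)\big)+\|y_m-p\|^2+A^2\|F(y_m)\|^2\le\|y_0-p\|^2+\|F(y_0)\|^2 .$$

*Proof.* Consider one step $z=y-\frac12F(y)$, $y'=y-\xi v$, where $v=F(z)$ and $\xi=\frac34$. Put

$$r=F(y)-v,\qquad e=F(y')-v,\qquad c=e^T(y'-z).$$

By (4.2), $\|v\|^2\le\|F(y)\|^2-3\|r\|^2$ and $c\ge\|e\|^2$. Since $y'-z=\frac12r-\frac14v$, we have $e^Tv=2e^Tr-4c$. Hence

$$\|F(y')\|^2-\|v\|^2+3c=4e^Tr-5c+\|e\|^2\le\|r\|^2 .$$

It follows that $\|F(y')\|^2\le\|F(y)\|^2-2\|r\|^2$, and then that

$$\|v\|^2-3c\ \ge\ \sigma:=\tfrac12\big(3\|F(y')\|^2-\|F(y)\|^2\big).$$

Convexity at $y'$ and at $z$ gives $f(y')-f(p)\le c+v^T(y'-p)$. As $2\xi\le3\xi^2$, we obtain

$$2\xi\big(f(y')-f(p)\big)+\|y'-p\|^2+\xi^2\sigma\le\|y-p\|^2. \tag{4.7}$$

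Adding the cases $p=y$ and $p=y'$ gives $f(y)-f(y')\ge\xi\sigma$.

Let $\sigma_l$ belong to the step from $y_{l-1}$ to $y_l$. Sum (4.7) over $l$, and use the last inequality to replace each $f(y_l)$ by $f(y_m)$:

$$2A\big(f(y_m)-f(p)\big)+\|y_m-p\|^2+\xi^2\sum_{l=1}^m(2l-1)\sigma_l\le\|y_0-p\|^2 .$$

With $X_l=\|F(y_l)\|^2-\|F(y_m)\|^2\ge0$, the sum equals

$$m^2\|F(y_m)\|^2-\tfrac12X_0+\sum_{l=1}^{m-1}(2l-2)X_l\ \ge\ m^2\|F(y_m)\|^2-\tfrac12\|F(y_0)\|^2 .\qquad\square$$

We now use proximal points, in the analysis only. For $a\in\mathbb R^n$ and $t>0$, the minimizer $\bar a$ of $f(y)+\|y-a\|^2/(2t)$ satisfies $\bar a=a-tw$ with $w=F(\bar a)$. Monotonicity and expansion of a square give

$$(F(a)-w)^Tw\ge0,\qquad\|F(a)-w\|^2+2(F(a)-w)^Tw=\|F(a)\|^2-\|w\|^2. \tag{4.8}$$

The next lemma says that if a long proximal step barely reduces the residual, then all gradient iterates stay near a line, including those inside a block.

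**Lemma 4.4.** *Let $\bar a=a-10\Lambda w$ with $w=F(\bar a)$, and let $\Delta\ge0$ satisfy $\Delta^2\ge\|F(a)\|^2-\|w\|^2$. Put $\ell(t)=a-tw$.*

**(i)** *We have $\|F(a)-w\|\le\Delta$. For $0\le t\le10\Lambda$ and every $y$,*
$$\|F(\ell(t))-w\|^2\le10\Lambda\Delta^2,\qquad f(y)-f(\ell(t))\ge w^T(y-\ell(t))-5\Lambda\Delta^2. \tag{4.9}$$

**(ii)** *Start gradient descent with stepsizes $h_0,h_1,\dots$ within distance $\Lambda\Delta/2$ of $\ell(t_0)$, where $0\le t_0\le\Lambda/2$. Any iterate reached with total stepsize $\tau\le2\Lambda$ lies within distance $6\Lambda\Delta$ of $\ell(t_0+\tau)$.*

*Proof.* (i) The first claim follows from (4.8). The function $\varphi(y)=f(y)-f(\bar a)-w^T(y-\bar a)$ is convex, nonnegative and zero at $\bar a$. By (4.8),

$$\varphi(a)\le10\Lambda(F(a)-w)^Tw\le5\Lambda\Delta^2 .$$

Thus $\varphi(\ell(t))\le5\Lambda\Delta^2$ on the whole segment. Now (4.9) follows from (4.1) and $\varphi(y)\ge0$.

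(ii) Consider a move $y\to_Ay'$ followed by $y''=y'-hF(y')$, where $A\le\Lambda$ and $h\in\{0,A/\rho\}$. For $t\ge0$ with $t+A+h\le5\Lambda$, put

$$E=\|y-\ell(t)\|,\qquad e=y''-\ell(t+A+h),\qquad G=F(y')-w .$$

Adding (4.3) and (4.5) at $p=\ell(t)$ gives

$$2(A+h)\big(f(y')-f(\ell(t))\big)+\|y''-\ell(t)\|^2+(A^2-h^2)\|w+G\|^2\le E^2 .$$

Insert (4.9) and $y'=y''+h(w+G)$. The terms in $\|w\|^2$ cancel, leaving

$$\|e\|^2+(A+h)\big[(A-h)\|G\|^2+2Aw^TG\big]\le E^2+10(A+h)\Lambda\Delta^2. \tag{4.10}$$

Monotonicity gives $G^T(y'-\bar a)\ge0$, and

$$y'-\bar a=e+hG+(10\Lambda-t-A)w .$$

Hence $w^TG\ge-(\|G\|\|e\|+h\|G\|^2)/(5\Lambda)$. Since $A-1.4h\ge0.4A$, the bracket in (4.10) is at least

$$0.4A\big(\|G\|^2-\|G\|\|e\|/\Lambda\big)\ge-0.1A\|e\|^2/\Lambda^2 .$$

Using $A+h\le1.5\Lambda$, we conclude that

$$(1-0.15A/\Lambda)\,\|e\|^2\le E^2+10(A+h)\Lambda\Delta^2. \tag{4.11}$$

By induction on $j$, every initial segment of $\pi_j$ is a concatenation of lists $(\pi_i,\rho^{\,i-1})$ with $i<j$ and at most one list $\pi_0$. By Lemma 4.2(iii), the iterate in question is therefore reached by moves of the above kind, with $\sum(A+h)=\tau\le2\Lambda$. The product of the factors on the left of (4.11) is at least $0.7$. So the final squared distance is at most $(\frac14+20)\Lambda^2\Delta^2/0.7\le36\Lambda^2\Delta^2$. □

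We can now bound the cost of an interruption.

**Lemma 4.5.** *There is an absolute constant $j_0$ such that the following holds for $j\ge j_0$. Suppose a cycle starts at $x$, with $\varepsilon=\|F(x)\|>0$ and $\mathrm{dist}(x,\Omega^*)\le2\Lambda^4\varepsilon$. Then it contains at most $C\Lambda\ln\Lambda$ short steps. If it contains $b$ complete blocks and ends at $x^+$, then*

$$f(x^+)\le f(x)-\tfrac9{16}\,b\Lambda\varepsilon^2+C\varepsilon^2\Lambda\ln\Lambda. \tag{4.12}$$

*Proof.* Let $y_0=x+s$, and let $y_m$ be the point reached from $y_0$ by $m$ blocks of gradient descent. Let $\hat x$ be the iterate at which (2.2) fails, and put $\hat z=\hat x+s$. Thus $\hat z$ is reached from $y_b$ by an incomplete, possibly empty, block. By Lemma 4.2, $y_l\to_{(m-l)\Lambda}y_m$ for $l<m$.

If $b\ge2$, then $y_{b-1}$ passed the test (2.2). Taking for $p$ in (4.4) the solution nearest to $y_0$ gives

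$$\tfrac34\varepsilon\le\|F(y_{b-1})\|\le\frac{(2\Lambda^4+\Lambda/2)\,\varepsilon}{(b-1)\Lambda}.$$

Hence $b\le C\Lambda^3$.

*Step 1: the residual cannot turn unless its norm decreases.* Let $q=x-\frac\Lambda2F(q)$ and $D_0^2=\varepsilon^2-\|F(q)\|^2$. By (4.8), $\|g-F(q)\|\le D_0$, and so $\|y_0-q\|\le\Lambda D_0/2$. For $m\ge1$, inequality (4.4) with $p=q$ gives

$$\Big\|\frac{q-y_m}{m\Lambda}-F(q)\Big\|^2+\tfrac34D_0^2\ \le\ \varepsilon^2-\|F(y_m)\|^2=:D_m^2. \tag{4.13}$$

In particular, $\|F(y_m)\|\le\varepsilon$. By Lemma 4.2(i), $D_1\le D_2\le\cdots$.

Put $g_0=g$, $g_l=F(y_l)$ for $l\ge1$, and

$$v_{lm}=\frac{y_l-y_m}{(m-l)\Lambda}.$$

From (4.13) we get $\|v_{0m}-g_0\|\le D_m+\frac32D_0\le3D_m$. For $1\le l<m$, inequality (4.4) with $p=y_l$ gives $\|v_{lm}-g_l\|\le D_m$.

Suppose $0\le l<m<b$ and $m-l\le b-m$. The identity

$$(b-m)v_{mb}=(b-l)v_{lb}-(m-l)v_{lm}$$

shows that $\|v_{mb}-g_l\|\le9D_b$. Hence $\|g_m-g_l\|\le10D_b$. Starting from $l=0$ and repeatedly replacing $b-l$ by $\lceil(b-l)/2\rceil$, we obtain

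$$\|g_{b-1}-g\|\le10D_b\lceil\log_2b\rceil\qquad(b\ge2). \tag{4.14}$$

*Step 2: failure of the test forces a proximal decrease.* If $b\le1$, set $a=x$ and $t_0=\Lambda/2$, and follow the trial points from $y_0$. If $b\ge2$, set $a=y_{b-1}$ and $t_0=0$, and follow them from $y_{b-1}$. In both cases $\|F(a)\|\le\varepsilon$.

Take $\bar a,w,\ell$ as in Lemma 4.4, with

$$\Delta^2=\varepsilon^2-\|w\|^2 .$$

The starting point is within $\Lambda\Delta/2$ of $\ell(t_0)$. Therefore

$$\|\hat z-\ell(t)\|\le6\Lambda\Delta\quad\text{for some }t\in[\Lambda/2,\,5\Lambda/2]. \tag{4.15}$$

We claim that

$$\|g-w\|\le C\Delta\ln\Lambda. \tag{4.16}$$

For $b\le1$ this follows from Lemma 4.4(i). For $b\ge2$, put $G=F(y_b)-w$. Lemma 4.4(ii) gives $y_b-\bar a=9\Lambda w+e$ with $\|e\|\le6\Lambda\Delta$. Monotonicity then gives $w^TG\ge-\Delta\|G\|$, so $\|F(y_b)\|^2\ge\|w\|^2-\Delta^2$. Thus $D_b^2\le2\Delta^2$, and (4.16) follows from (4.14) and Lemma 4.4(i).

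Put $\hat q=\ell(t-\Lambda/2)$. Since $\hat x=\hat z+\frac\Lambda2g$, (4.15) and (4.16) give $\|\hat x-\hat q\|\le C\Delta\Lambda\ln\Lambda$. By Lipschitz continuity, (4.9) and (4.16), both $\|F(\hat x)-g\|$ and $\|F(\hat z)-g\|$ are at most $C\Delta\Lambda\ln\Lambda$. One of them exceeds $\varepsilon/4$. So there is an absolute constant $C_1\ge14$ such that, with $P=C_1\Lambda\ln\Lambda$,

$$\max\{\varepsilon,\ \|F(\hat x)\|,\ \|\hat x-\hat q\|\}\le P\Delta. \tag{4.17}$$

*Step 3: the short steps recover half of this decrease.* Let $y$ be the result of $m$ short steps from $\hat x$, and put $A=3m/4$. Apply Lemma 4.3 with $p=\hat q$, insert (4.9) and (4.17), and complete the square. This gives

$$A^2\|F(y)\|^2\le A^2\|w\|^2+10A\Lambda\Delta^2+2P^2\Delta^2 .$$

For $m=\lceil4P\rceil$ it follows that

$$\|F(y)\|^2\le\varepsilon^2-\tfrac12\Delta^2\le\Big(1-\frac1{2P^2}\Big)\varepsilon^2 .$$

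Choose $j_0$ so that $\ln^2\Lambda\ge2C_1^2$ for $j\ge j_0$. The right side is then at most $(1-\delta^2)\varepsilon^2$. Hence the cycle contains at most $\lceil4P\rceil$ short steps.

*Step 4: the function value.* If $b\ge2$, then $y_0$ passed the test, so $F(y_0)^Tg>0$ and $f(y_0)\le f(x)$. Lemma 4.2(i) gives

$$f(a)\le f(x)-\tfrac9{16}(b-1)\Lambda\varepsilon^2 .$$

This also holds for $b\le1$, where $a=x$.

Every frozen step uses a residual of norm at most $\frac54\varepsilon$. Hence $\|\hat x-a\|\le3\Lambda\varepsilon$ and $\|F(\hat x)\|\le4\Lambda\varepsilon$. Apply Lemma 4.3 with $p=a$ to the short steps actually taken, for which $A\le C\Lambda\ln\Lambda$. Since $f(x^+)-f(a)\ge-\varepsilon\|x^+-a\|$, it gives $\|x^+-a\|\le(2A+5\Lambda)\varepsilon$. Finally $\|F(x^+)\|\le\varepsilon$, so convexity gives $f(x^+)\le f(a)+\varepsilon\|x^+-a\|$. This proves (4.12). □

**Theorem 4.6.** *Suppose Assumption 4.1 holds, and let $\kappa\ge2$. Run Algorithm 2.1 with the least $j\ge j_0$ for which $\Lambda^{4-\omega}\ge\kappa$. There is an absolute constant $C$ such that, with $N=C\kappa^{0.94}$, the following statements hold.*

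**(i)** *If (1.2) holds, then the residual at the start of any cycle is halved within $N$ iterations. The limit $x^*$ satisfies*
$$\|x_k-x^*\|\le4\kappa\|F_0\|\,2^{-k/N}.$$

**(ii)** *Without (1.2), some $k\le N$ satisfies $\|F_k\|\le\mathrm{dist}(x_0,\Omega^*)/\kappa$.*

*Proof.* Suppose a cycle starts at $x$ with residual norm $\varepsilon_0$ and $\mathrm{dist}(x,\Omega^*)\le\kappa\varepsilon_0$. Consider this cycle and all later ones whose initial residual norm exceeds $\varepsilon_0/2$. Each cycle multiplies the squared residual by at most $1-\delta^2$, so their number is

$$J\le1+2\delta^{-2}\le C\Lambda^2\ln^4\Lambda .$$

The distance to $\Omega^*$ is nonincreasing and $\kappa\le\Lambda^4$, so Lemma 4.5 applies to each of them.

Convexity gives $f(x)-\min f\le\kappa\varepsilon_0^2$. Summing (4.12), we find that these cycles contain at most $C(\kappa/\Lambda+J\ln\Lambda)$ complete blocks. They also contain at most $J$ incomplete ones. A block has fewer than $2\Lambda^\omega$ steps. Including the short steps, the number of iterations is at most

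$$C\big(\kappa\Lambda^{\omega-1}+J\Lambda\ln\Lambda\big)\le C\Lambda^3\ln^5\Lambda .$$

Now $\Lambda\le C\kappa^{1/(4-\omega)}$ and $3/(4-\omega)<0.934$. Hence this bound, even after multiplication by $\lceil\log_2\kappa\rceil$, is at most $N$.

Under (1.2), the argument applies at the start of every cycle. This gives $\mathrm{dist}(x_k,\Omega^*)\le2\kappa\|F_0\|2^{-k/N}$. Inequality (3.1) implies $\|x_k-x^*\|\le2\,\mathrm{dist}(x_k,\Omega^*)$, which proves (i).

For (ii), put $R=\mathrm{dist}(x_0,\Omega^*)$. The argument applies as long as the initial residual of a cycle exceeds $R/\kappa$. Since $\|F_0\|\le R$, at most $\lceil\log_2\kappa\rceil$ halvings are needed. □

In the original scaling, part (ii) says that a residual $\varepsilon\le LR/2$ is reached in $O((LR/\varepsilon)^{0.94})$ evaluations, given a bound $R$ on the initial distance.

## 5. Lower bounds on two test problems

We compare Algorithm 2.1 with other projection methods on two problems. The comparison is analytical, and the scalars in the competing methods may depend on $F$ in any way.

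**Problem 1.** For $n\ge2$, let

$$[F(x)]_i=2^{-i}\max\{x_i,0\}+\min\{x_i,0\},\qquad i=1,\dots,n,$$

with $x_0=(1,\dots,1)^T$ and $\Omega=\mathbb R^n$ or $\Omega=\mathbb R^n_+$.

This is a $1$-Lipschitz, $2^{-n}$-strongly monotone gradient map. Its only zero is the origin, and $\kappa=2^n$.

**Theorem 5.1.** *Fix $0<M<4$ and put $B=4/(4-M)$. On Problem 1, consider any iteration*

$$d_k=-\theta_kF_k+\beta_ks_{k-1},\qquad s_k=\alpha_kd_k,\qquad x_{k+1}=P_\Omega[x_k-\xi_kF(x_k+s_k)],$$

*where $s_{-1}=0$, all four scalars are nonnegative, and*

$$\xi_k\le M\alpha_k\theta_k. \tag{5.1}$$

*If $\|x_N\|_\infty\le\varepsilon<1$, then*

$$N\ge\frac{\kappa\ln(1/\varepsilon)}{16B\,(\log_2\kappa)^{24B}} .$$

*Proof.* Put $a_k=\alpha_k\theta_k$. We show by induction that $x_k>0$ and $s_{k-1}\le0$ componentwise. If so, then $s_k\le-a_kF_k\le0$.

Fix a coordinate $i$ and put $\lambda=2^{-i}$. The $i$th coordinate of the trial point is at most $(1-a_k\lambda)[x_k]_i$. Each component of $F$ is nondecreasing, so $[x_{k+1}]_i\ge m_k[x_k]_i$, where

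$$m_k=\begin{cases}1-\xi_k\lambda(1-a_k\lambda),&a_k\lambda<1,\\ 1+\xi_k(a_k\lambda-1),&a_k\lambda\ge1.\end{cases}$$

In the first case, (5.1) gives $m_k\ge1-M/4>0$, and hence $\ln m_k\ge-B\lambda\xi_k$. In the second case $m_k\ge1$, and $m_k\ge1+\xi_k$ if $a_k\lambda\ge2$. This completes the induction.

Let $S_i$ be the sum of $\xi_k$ over all $k<N$ with $a_k<2^i$. Since $[x_N]_i\le\varepsilon$,

$$\ln\frac1\varepsilon+\sum_{k<N:\ a_k\ge2^{i+1}}\ln(1+\xi_k)\le B\,2^{-i}S_i,\qquad i=1,\dots,n. \tag{5.2}$$

If $2^{i+1}\le a_k<2^{i+2}$, then $\xi_k\le2^{i+4}$. Concavity of the logarithm gives

$$\ln(1+\xi_k)\ge\frac{\ln(1+2^{i+4})}{2^{i+4}}\,\xi_k\ge\frac{i+4}{24}\,2^{-i}\xi_k .$$

Thus (5.2) implies

$$S_{i+2}\le\Big(1+\frac{24B}{i+4}\Big)S_{i+1}.$$

Also $S_2\le16N$. Multiplying over $i=1,\dots,n-2$ gives $S_n\le16Nn^{24B}$. The case $i=n$ of (5.2) finishes the proof. □

**Corollary 5.2.** *Consider Problem 1 with $\Omega=\mathbb R^n$, and let $0<\varepsilon<1$. Algorithm 2.1, with $j$ as in Theorem 4.6, reaches $\|x_k\|\le\varepsilon$ in $O(\kappa^{0.94}\ln(\kappa/\varepsilon))$ iterations. Each of the following needs at least $\kappa\ln(1/\varepsilon)/(\log_2\kappa)^{C}$ iterations, for an absolute constant $C$:*

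**(i)** *the method (1.3)–(1.4) with $\beta_k=0$ and any $\alpha_k>0$, $\gamma_k$ satisfying (1.5);*

**(ii)** *the extragradient method [8], $x_{k+1}=x_k-\alpha_kF(x_k-\alpha_kF_k)$, with any positive stepsizes.*

*Proof.* The upper bound is Theorem 4.6, since $\|F_0\|\le1$. In (i), the Cauchy–Schwarz inequality and (1.5) give

$$\xi_k=\gamma_k\alpha_k\frac{F(z_k)^TF_k}{\|F(z_k)\|^2}\le\gamma_k\alpha_k\frac{\|F_k\|^2}{F(z_k)^TF_k}\le\frac{15}4\,\alpha_k .$$

So (5.1) holds with $\theta_k=1$ and $M=15/4$. In (ii) it holds with $\theta_k=M=1$. □

Theorem 5.1 also explains the choice (2.1). A nonnegative conjugate gradient term cannot give a polynomial gain while the newest residual keeps the weight required by (5.1). The parameter (2.1) makes that weight zero.

The second problem shows that Theorem 4.6 cannot extend to arbitrary $\Omega$.

**Problem 2.** For $0<c\le1$ and $0<\mu\le c^2/24$, put $\eta=2\mu/c$ and

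$$F(x)=\begin{pmatrix}\mu+\eta^2&\eta\\ \eta&1\end{pmatrix}x,\qquad\Omega=\{(t,0)^T:t\in\mathbb R\}.$$

The matrix has determinant $\mu$, and its largest eigenvalue lies in $[1,1.05]$. Its condition number therefore lies between $1/\mu$ and $1.11/\mu$.

**Theorem 5.3.** *Apply (1.3) to Problem 2 from $x_0\in\Omega\setminus\{0\}$. Allow any $\gamma_k\in(0,2)$ and any $\alpha_k>0$ with $F(z_k)^T(x_k-z_k)>0$. If*

$$-F_k^Td_k\ge c\,\|F_k\|\,\|d_k\|\qquad\text{for all }k, \tag{5.3}$$

*then*

$$\|x_k\|\ge(1-16\mu/c^2)^k\|x_0\|.$$

*For $c=1$, condition (5.3) holds automatically for the direction (1.4), whatever the parameters $\beta_k$.*

*Proof.* By linearity it suffices to examine one step from $x=(1,0)^T$. Write $x-z=(a,b)^T$ and $u=b+\eta a$. Then $F(x)^T(x-z)=\mu a+\eta u$ and $\|F(x)\|\ge\eta$. Condition (5.3) gives $\mu a+\eta u\ge2\mu|a|$, so $\mu|a|\le\eta u$. Consequently

$$0<F(z)^T(x-z)=\mu a+\eta u-\mu a^2-u^2\le2\eta u-u^2\le\eta^2 .$$

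In particular, $0<u<2\eta$. The first coordinate of $F(z)$ is

$$\mu(1-a)+\eta(\eta-u)\ge\mu-3\eta^2\ge\mu/2 .$$

Hence the step (1.3) has length at most $2\eta^2/(\mu/2)=16\mu/c^2$, which proves the bound.

Finally, all residuals on $\Omega$ are multiples of one vector. By induction, so are all $d_k$ and $s_k$ generated by (1.4). Since $F_k^Td_k=-\|F_k\|^2$, it follows that $d_k=-F_k$. □

## 6. Conclusion

Under the line search inequality and relaxation bound (1.5), the conjugate gradient term lowers the worst-case order of the hyperplane projection method on unconstrained gradient systems. Without it, the order is at least $\kappa$ up to logarithmic factors. With it, the order is at most $\kappa^{0.94}$. One equality constraint can remove the gain for every conjugate gradient parameter.

These results are asymptotic, and we make no claim about practical speed. The accelerated method needs $L$, $\kappa$ and variable relaxation factors. We have not proved acceleration for $\gamma_k=1$ or for the particular hybrid parameter of [7]. The best exponent for (1.4) remains open, as does the question whether the unconstrained lower bound for $\beta_k=0$ holds without (5.1).
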